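# Knowing When the Stock Runs Out: A Short Proof and a Correction for Online Conversion under Horizon Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Wang, Nourmohammadi Sigaroudi, Sun, Ardakanian and Tan on selling a divisible resource online under a rate limit. The theorem makes two claims about their algorithm PseudoMax, one for a notified horizon and one for a known horizon. We prove the first in full, using a telescoping sum and the AM–GM inequality. The second is false as stated, already on three prices. We prove it, with the same algorithm and ratio, under an explicit condition that is also necessary when $T\ge 2\lceil k/b\rceil-1$. Here $k$ is the stock, $b$ the rate limit and $T$ the horizon. We also give a modified rule that attains the claimed ratio for every triple $(k,b,T)$ for which any online algorithm can do so over all price ranges.

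## 1 Introduction

In online conversion (OC), a seller holds $k$ units and sees $T$ prices one at a time. At each step the seller may sell up to $b$ units, and sales are final. The achievable revenue depends on what the seller knows about $T$.

Wang et al. [WNS+25] treat several horizon models with one algorithm, PseudoMax. The proof of their main theorem characterizes worst-case inputs, reduces the offline program to a shorter one, runs a primal-dual analysis, and inducts on the step at which forced selling begins. This leads to our question:

> Can the guarantees of PseudoMax be proved without analyzing forced selling at all?

They can, because forced selling only adds to the sales that the algorithm had planned. The event that needs attention is the opposite one, in which the stock runs out early. Our contributions are as follows.

- **A short proof.** We prove the notified-horizon claim for every rate limit (Sections 4.1–4.2), and the known-horizon claim under condition (4) below (Section 4.3). The proof needs no worst-case inputs, auxiliary programs or induction on the switching step.
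- **A counterexample.** The known-horizon claim cannot be proved at its stated strength, because it is false (Remark 1). For $T\ge2\lceil k/b\rceil-1$, our proof covers every case in which it is true.
- **A repair.** A modified rule achieves the classical ratio for the horizon $bT/k$. Whenever $k/b$ is an integer strictly between $1$ and $T$, this improves on the claimed ratio (Section 5).

### 1.1 Related Work

**Online conversion under horizon uncertainty.** The ratios $\alpha_T$ and $\alpha_\infty$ defined below are due to El-Yaniv, Fiat, Karp and Turpin [EFKT01], who worked without a rate limit. So is the idea of valuing unsold stock at the minimum price. Rate limits are treated with threshold functions in [SZL+20, LCS+24], and a recent variant with peak charges appears in [BLC+26].

The closest work is [WNS+25]. We keep its increment identity (Lemma 3 there) and its use of AM–GM. Our inequality (7) is the complementary slackness step of online primal-dual proofs [BN09, WNS+25], written without the dual program. What we add is the direct removal of forced selling and the analysis of an exhausted stock. We know of no later proof or correction of the theorem.

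**Tracking the offline optimum.** The rule in Section 5 sells just enough to keep pace with the optimum, as in [EFKT01] and CR-Pursuit [LYP+19]. It gives each unit of stock a level and offers each price to the lowest levels. This device is the Valuation Tracking of Ma, Simchi-Levi and Teo [MST21]. Our addition there is the finite-horizon analysis.

## 2 Problem Statement

### 2.1 Online Conversion Problems

Prices $p_1,\dots,p_T$ lie in a known interval $[p_{\min},p_{\max}]$, with $p_{\min}>0$ and $\theta=p_{\max}/p_{\min}>1$. The offline optimum is

$$\mathrm{OPT}=\max\Big\{\sum_t p_tz_t \;:\; \sum_t z_t\le k,\ \ 0\le z_t\le b\Big\}.$$

An online algorithm with revenue $\mathrm{ALG}$ is *$\alpha$-competitive* if $\mathrm{OPT}\le\alpha\,\mathrm{ALG}$ on every input. The box constraint $z_t\le b$ is *non-trivial* if $k/T<b<k$. In that case put

$$m=\lceil k/b\rceil,\qquad n=T-m+1,\qquad r=k-(m-1)b\in(0,b].$$

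The latest schedule that sells everything sells $r$ at step $n$ and $b$ at each later step.

### 2.2 Horizon Uncertainty Models

- **OC-Known.** The seller is given $T$ at the start.
- **OC-Notice.** The seller learns $T$ when forced selling must begin. Precisely, the notice comes at the first step $t$ at which the intended sale would leave more than $b(T-t)$ units. This formalizes the description and example in [WNS+25, Section 2.2].

## 3 The Algorithm for OC-Known and OC-Notice

### 3.1 Pseudo-Cost Functions

Fix $\alpha\in(1,\theta)$. After sales $x_1,\dots,x_{t-1}$, the pseudo-cost of [WNS+25] is

$$\phi_t(\beta)=p_{\min}+\frac{(\alpha-1)p_{\min}}{(1-\alpha\beta/k)\prod_{i<t}(1-\alpha x_i/k)},\tag{1}$$

read as $+\infty$ for $\beta\ge k/\alpha$.

### 3.2 How PseudoMax Works

At step $t$ the algorithm computes the *proposal* $x_t^*$, which maximizes $p_tx-\int_0^x\phi_t$ over $x\in[0,b]$. With $k_{t-1}$ units left, it sells

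$$\bar x_t=\begin{cases}\min\{x_t^*,\,k_{t-1}\}&\text{if }k_{t-1}-x_t^*\le b(T-t),\\ \min\{b,\,k_{t-1}-b(T-t)\}&\text{otherwise (a forced step).}\end{cases}\tag{2}$$

In OC-Notice it uses the first line before the notice and the second line from then on.

### 3.3 Competitive Ratios for OC

Write $\rho=(\alpha-1)/(\theta-1)$. For real $N\ge1$, let $\alpha_N\in[1,\theta)$ solve

$$\alpha=N\big(1-\rho^{1/N}\big).\tag{3}$$

The right side equals $\int_\rho^1v^{1/N-1}\,dv$. It decreases in $\alpha$, and it increases strictly in $N$ towards $\ln(1/\rho)$. Hence $\alpha_N$ is unique and strictly increasing in $N$, with $\alpha_1=1$ and $\alpha_N\le N$. It stays below the root of $\alpha=\ln(1/\rho)$, which is

$$\alpha_\infty=1+W\big((\theta-1)/e\big),$$

where $W$ is the Lambert function.

Say that PseudoMax *achieves* $\alpha$ if it is $\alpha$-competitive when run with parameter $\alpha$. Theorem 1 of [WNS+25] asserts that it achieves $\alpha_\infty$ in OC-Notice, and $\alpha_n$ in OC-Known for every non-trivial box constraint. The corrected statement is the following.

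**Theorem 1.**

1. *In OC-Notice, PseudoMax achieves $\alpha_\infty$ for every $b$.*
2. *In OC-Known with $T\ge2$, it achieves $\alpha_T$ for every $b$.*
3. *In OC-Known with a non-trivial box constraint, it achieves $\alpha_n$ provided that*
$$\frac{\alpha_n}{n}\le\frac rk.\tag{4}$$
4. *If $T\ge2m-1$, condition (4) is also necessary in part 3.*

Parts 1–3 are proved in Section 4 and part 4 in Appendix A.

**Remark 1 (Counterexample).** Take $k=18$, $b=9$, $T=3$ and prices in $[2,18]$. Then $n=2$, $\theta=9$ and $\alpha_n=3/2$. On the prices $(5,11,18)$ the pseudo-costs are

$$\phi_t(\beta)=2+\frac{3^{t-1}}{1-\beta/12}.$$

The proposals are $(8,8,21/4)$, no step is forced, and the sales are $(8,8,2)$. Therefore

$$\frac{\mathrm{OPT}}{\mathrm{ALG}}=\frac{9\cdot11+9\cdot18}{8\cdot5+8\cdot11+2\cdot18}=\frac{261}{164}>\frac32.$$

The gap is in the proof of Lemma 8 of [WNS+25], which assumes that a sale strictly between $0$ and $b$ makes the pseudo-cost equal to the price. This fails when the stock runs out. Here $\phi_3(2)=12.8<18$.

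**Remark 2 (Scope).** For fixed $k,b,\theta$, condition (4) holds for all large $T$, since $\alpha_n<\alpha_\infty$. It never holds for $T<2m-1$. For such horizons the original claim fails at large $\theta$ (Appendix A), and we do not determine the exact set of $\theta$ for which it survives. The modified rule of Section 5 covers these horizons too.

## 4 Proof of Theorem 1

If $bT\le k$, the algorithm sells $b$ at every step and is optimal, so assume $bT>k$. From now on, scale so that $k=p_{\min}=1$, and put $q_t=p_t-1$ and $Q=\theta-1$. Fix an optimal schedule $z$. It sells everything, so $\mathrm{OPT}=1+\sum_tz_tq_t$.

### 4.1 Step 1: Removing Forced Selling

Let the *plan* $x$ be the run of the algorithm with forced steps switched off:

$$x_t=\min\Big\{x_t^*,\ 1-\sum_{i<t}x_i\Big\}.$$

Below, $x_t^*$ and $\phi_t$ refer to this run.

The real run follows the plan until its first forced step $\tau$. It enters that step with at most $b(T-\tau+1)$ units. So it sells more than $x_\tau^*$, keeps exactly $b(T-\tau)$, and then sells $b$ at every step. If no step is forced, the test in (2) at $t=T$ shows that nothing is left. In both cases $\bar x_t\ge x_t$ for all $t$ and $\sum_t\bar x_t=1$. Hence

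$$\mathrm{ALG}\ge1+\sum_tx_tq_t.\tag{5}$$

Put $a_t=\alpha x_t\in[0,1)$, $y_0=\alpha-1$, $y_t=\phi_t(x_t)-1$ and $Y=y_T$. By (1), $y_{t-1}=(1-a_t)y_t$. Thus $y_t$ is nondecreasing, and $\sum_ta_ty_t$ telescopes to $Y-y_0$. Multiplying (5) by $\alpha$ gives

$$\alpha\,\mathrm{ALG}\ge1+Y+\sum_ta_t(q_t-y_t).\tag{6}$$

### 4.2 Step 2: When the Stock Suffices

Suppose $x_t=x_t^*$. If $q_t>y_t$, optimality of the proposal gives $x_t=b$, so $z_t\le a_t$. If $q_t<y_t$, it gives $x_t=0$, so $z_t\ge a_t$. In all cases,

$$z_t(q_t-y_t)\le a_t(q_t-y_t).\tag{7}$$

If $x_t=x_t^*$ for every $t$, then (6), (7) and $y_t\le Y$ yield

$$\mathrm{OPT}=1+\sum_tz_ty_t+\sum_tz_t(q_t-y_t)\le\alpha\,\mathrm{ALG}.$$

Otherwise, let $\ell$ be the first step with $x_\ell<x_\ell^*$. Then $\sum_{t\le\ell}x_t^*>1$. Since $x_\ell^*>0$, we also have $\phi_\ell(x_\ell^*)\le p_\ell\le\theta$. By (1) and AM–GM,

$$\rho^{1/\ell}\le\prod_{t\le\ell}(1-\alpha x_t^*)^{1/\ell}<1-\frac\alpha\ell,\qquad\text{so}\qquad\alpha<\alpha_\ell.\tag{8}$$

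This is impossible for $\alpha=\alpha_\infty$ or $\alpha=\alpha_T$, which proves parts 1 and 2. ∎

### 4.3 Step 3: When the Stock Runs Out

Let $\alpha=\alpha_n$ and assume (4). Since $r<1$, this forces $n\ge2$ and $\alpha>1$. By Step 2 we may assume that $\ell$ exists, and (8) gives $\ell>n$. Moreover, $\sum_ta_t=\alpha$, $a_t=0$ for $t>\ell$, and $Y=y_\ell\le q_\ell\le Q$.

We first show that $Y$ is close to $Q$. Put $A=\sum_{t>n}a_t$ and $s=1-\alpha/n$, so that $s^n=y_0/Q$ by (3). AM–GM on the first $n$ factors gives

$$\frac{y_0}{Y}=\prod_t(1-a_t)\le\Big(s+\frac An\Big)^ne^{-A}\le\frac{y_0}{Q}\,e^{A/s-A}.$$

Hence $Y/Q\ge1+A-A/s$, that is, $s(Q-Y)\le(1-s)AQ$. Condition (4) says $1-s\le r$, so

$$(1-r)(Q-Y)\le rAQ.\tag{9}$$

Now repeat Step 2 with the nondecreasing sequence

$$c_t=\begin{cases}y_t&t<\ell,\\ a_tY+(1-a_t)Q&t\ge\ell.\end{cases}$$

We have $z_t(q_t-c_t)\le a_t(q_t-y_t)$ for all $t$. For $t<\ell$ this is (7). For $t\ge\ell$ it holds because $q_t-c_t\le a_t(q_t-Y)$, the right side is nonnegative, and $0\le z_t\le1$. With (6), this gives

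$$\mathrm{OPT}-\alpha\,\mathrm{ALG}\le\sum_tz_t(c_t-Y)\le r(c_n-Y)+b\sum_{t>n}(c_t-Y).$$

The second inequality holds because the latest schedule is the best one against a nondecreasing sequence. We split the last expression at $\ell$ and use $b\ge r$.

- For $n\le t<\ell$ we have $c_t=(1-a_{t+1})y_{t+1}\le Y-a_{t+1}Y$. These terms total at most $-rAY$.
- For $t\ge\ell$ we have $c_t-Y=(1-a_t)(Q-Y)$. Since $b\sum_{t>n}(1-a_t)=1-r-bA$, these terms total at most $(1-r-rA)(Q-Y)$.

The two bounds add up to $(1-r)(Q-Y)-rAQ$, which is at most $0$ by (9). This proves part 3. ∎

## 5 OC-Known: A Repair for All Box Constraints

### 5.1 Definitions and Core Ideas

PseudoMax keeps one level $y_t$ for the whole stock, although the optimum can sell only $b$ units at any one step. We instead give each point $u\in[0,1]$ of the stock its own level, starting from $y_0(u)=\alpha-1$.

At step $t$, choose a set $S_t\subset[0,1]$ of measure $b$ on which $y_{t-1}$ is lowest, breaking ties from the left. Set $y_t=\max\{y_{t-1},q_t\}$ on $S_t$ and $y_t=y_{t-1}$ elsewhere. Propose

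$$x_t^*=\frac1\alpha\int_{S_t}\Big(1-\frac{y_{t-1}(u)}{y_t(u)}\Big)\,du\ \in[0,b],\tag{10}$$

and sell according to (2). Each $y_t$ is a step function, so the integral is a finite sum. For $b=k$ this rule is PseudoMax.

### 5.2 Competitive Analysis

**Theorem 2.** *Consider OC-Known with a non-trivial box constraint, and let $N=bT/k$.*

1. *Rule (10) with $\alpha=\alpha_N$ is $\alpha_N$-competitive.*
2. *Every online algorithm has ratio at least $N/(1+T\theta^{-1/T})$. If $k/b$ and $N$ are integers, every online algorithm has ratio at least $\alpha_N$.*
3. *The ratio $\alpha_n$ is attainable for all $\theta$ if and only if*
$$\frac{k}{T-1}\le b\le\frac{k(T-1)}{T}.$$
*In that case rule (10), run as in part 1, attains it.*

*Proof of part 1.* The sets $S_t$ have total measure $N$, and

$$\sum_t\int_{S_t}\ln\frac{y_{t-1}}{y_t}=\int_0^1\ln\frac{y_0}{y_T}\ge\ln\rho.$$

By Jensen's inequality, the mean of $y_{t-1}/y_t$ over these sets is at least $\rho^{1/N}$. So $\alpha\sum_tx_t^*\le N(1-\rho^{1/N})=\alpha$, and the plan equals $x^*$.

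The proof of (5) used only $0\le x_t^*\le b$, so it applies here. Since $y_t=q_t$ wherever the level changes, $\alpha x_t^*q_t=\int_0^1(y_t-y_{t-1})$. Therefore

$$\alpha\,\mathrm{ALG}\ge1+\int_0^1y_T.$$

Fix $v\ge0$ and let $\mu_t$ be the measure of $\{u:y_t(u)>v\}$. It never decreases in $t$. When $q_t>v$, the choice of $S_t$ gives $\mu_t=\min\{1,\mu_{t-1}+b\}$. Hence

$$\mu_T\ge\min\big\{1,\ b\cdot\#\{t:q_t>v\}\big\}\ge\sum_{t:\,q_t>v}z_t.$$

Integrating over $v$ gives $\int_0^1y_T\ge\sum_tz_tq_t=\mathrm{OPT}-1$. ∎

Parts 2 and 3 are proved in Appendix B.

## 6 Conclusion and Future Work

Once forced selling is removed, the analysis of PseudoMax turns on whether its proposals fit in the stock. With parameter $\alpha_\infty$ or $\alpha_T$ they always do. With $\alpha_n$ they may not, and condition (4) makes the shortfall harmless.

Two questions remain. One is the exact range of validity of the original known-horizon claim when $T<2m-1$. The other is the optimal ratio at fixed $\theta$ when $k/b$ or $bT/k$ is not an integer.

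## References

- **[BLC+26]** J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, M. Hajiesmaili. Peak-aware one-way trading: competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.
- **[BN09]** N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science* 3, 2009.
- **[EFKT01]** R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.
- **[LCS+24]** A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Online conversion with switching costs: robust and learning-augmented algorithms. *SIGMETRICS*, 2024. arXiv:2310.20598.
- **[LYP+19]** Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, Y. Xiao. Competitive online optimization under inventory constraints. *SIGMETRICS*, 2019. arXiv:1901.09161.
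- **[MST21]** W. Ma, D. Simchi-Levi, C.-P. Teo. On policies for single-leg revenue management with limited demand information. *Operations Research* 69, 2021. arXiv:1810.10900.
- **[SZL+20]** B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412, 2020.
- **[WNS+25]** Y. Wang, H. Nourmohammadi Sigaroudi, B. Sun, O. Ardakanian, X. Tan. Knowing when to stop matters: a unified framework for online conversion under horizon uncertainty. arXiv:2502.03817, 2025.

# Appendix

## A Proof of Theorem 1, Part 4

Let $T\ge2m-1$, so that $n\ge m\ge2$ and $nb\ge1$. Put $\alpha=\alpha_n$ and $s=1-\alpha/n$. Suppose (4) fails, that is, $s<1-r$. For $0<\varepsilon<\alpha(1-r)$, take

$$q_t=(\alpha-1)(s+\varepsilon/n)^{-t}\quad(t\le n),\qquad q_t=Q\quad(t>n).$$

These prices are admissible, since they are nondecreasing and

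$$q_n=Q\Big(1+\frac{\varepsilon}{ns}\Big)^{-n}<Q.$$

At each step $t\le n$ the proposal is $(\alpha-\varepsilon)/(\alpha n)<b$, and $y_t=q_t$. None of these steps is forced. Indeed, $b(T-t)\ge1$ for $t<n$, and the stock after step $n$ is $\varepsilon/\alpha<1-r=b(T-n)$.

That remainder is sold at price $\theta$, so telescoping gives $\alpha\,\mathrm{ALG}=1+q_n+\varepsilon Q$. The latest schedule earns $1+rq_n+(1-r)Q$. Thus

$$\mathrm{OPT}-\alpha\,\mathrm{ALG}\ge(1-r)(Q-q_n)-\varepsilon Q=\varepsilon Q\Big(\frac{1-r}{s}-1\Big)+O(\varepsilon^2),$$

which is positive for small $\varepsilon$. ∎

**Shorter horizons.** If $2\le n<m$, then $\alpha_nb\le nb<1$. For large $\theta$, offer $q_t=(n-1)(1-nb)^{-m}$ during the first $m$ steps and $Q$ afterwards. By (1), the first $m$ proposals all equal $b$. So PseudoMax sells out at a price independent of $\theta$, while $\mathrm{OPT}\ge b\theta$ because $T>m$. Its ratio is therefore unbounded in $\theta$, whereas $\alpha_n\le n$. If $n=1$, the claimed ratio is $1$, which part 2 of Theorem 2 excludes for large $\theta$.

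## B Proof of Theorem 2, Parts 2 and 3

For a randomized algorithm, read sales and revenue as expectations.

**Part 2.** Put $R=\theta^{1/T}$. On the prices $R,R^2,\dots,R^T$, the algorithm sells at most $1/T$ at some step $t$. Replace all later prices by $1$. Then $\mathrm{ALG}\le R^t/T+R^{t-1}$ and $\mathrm{OPT}\ge bR^t$, which gives the first bound.

For the second, we repeat each price of the hard input of [EFKT01] $m=1/b$ times. Let $\alpha=\alpha_N$ and $v_j=(\alpha-1)(1-\alpha/N)^{-j}$. Then $v_N=Q$ and $v_j-v_{j-1}=\alpha v_j/N$. Offer $N$ blocks of $m$ steps, with price $1+v_j$ in block $j$, and let $\xi_j$ be the amount sold in that block. If prices drop to $1$ after block $j$, then

$$\mathrm{OPT}=1+v_j=\alpha\Big(1+\sum_{i\le j}\frac{v_i}{N}\Big),\qquad \mathrm{ALG}\le1+\sum_{i\le j}v_i\xi_i.$$

A ratio below $\alpha$ would make $D_j=\sum_{i\le j}v_i(\xi_i-1/N)$ positive for every $j$. Summation by parts would then give

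$$\sum_j\xi_j-1=\frac{D_N}{v_N}+\sum_{j<N}D_j\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big)>0,$$

so the algorithm would sell more than its stock.

**Part 3.** If $N\le n$, part 1 gives the ratio $\alpha_N\le\alpha_n$. If $N>n$, part 2 excludes the ratio $\alpha_n\le n$ for large $\theta$. It remains to decide when $bT\le n$.

- If $b<1/(T-1)$, then $n=1<bT$.
- If $b>(T-1)/T$, then $bT>T-1\ge n$.
- Otherwise $n\ge2$. For $m=2$ we have $bT\le T-1=n$. For $m\ge3$ we have $T=n+(m-1)\le n(m-1)<n/b$. ∎
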